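# Training Data Size Induced Instability for Iterated Linear Denoisers and the Role of Training Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A denoiser maps a space to itself, so it can be applied to its own output. We ask when this iteration is stable for a linear denoiser fitted by least squares to $N$ data points in $\mathbb R^M$ corrupted by Gaussian noise. For arbitrary training data of diverging stable rank, we prove a sharp threshold that depends on the data only through the training signal to noise ratio (SNR). The denoiser is stable with high probability outside the window
$$\frac{1}{1+\mathrm{SNR}}<\frac NM<1+\mathrm{SNR}.$$
Inside the window it is unstable with probability at least $1/2-o(1)$, and with probability $1-o(1)$ if the singular values of the data are well spread. For every data matrix of every size, we also find the exact probability that the denoiser has an odd number of real eigenvalues above one. Thus additional data can destabilize a denoiser, and the amount of training noise needed to prevent this is explicit.

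## 1 Introduction

Denoisers are often used repeatedly. A denoising autoencoder becomes a generative model when corruption and denoising are alternated (Bengio et al., 2013). Regularization by denoising calls a denoiser at each step of an optimization, and assumes that its Jacobian has spectral radius at most one (Romano et al., 2017).

The theory of trained linear denoisers has focused on a single application. Sonthalia & Nadakuditi (2023) study the least squares denoiser $W=X(X+A)^\dagger$, where $X$ is a fixed data matrix and $A$ is synthetic noise. For rank 1 data, they show that both the test error and the best amount of training noise peak at $N=M$. Unlike a regression vector, their estimator has eigenvalues, and these decide what happens under repeated use.

If the loss is averaged over the noise, its minimizer is symmetric with eigenvalues in $[0,1)$. With one noise draw per data point, $W$ is non-normal, and its eigenvalues can leave the unit disc. We determine when they do. Although the eigenvalues depend on the whole spectrum of $X$, the threshold depends only on $\|X\|_F$.

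**Contributions.** We prove the following.

1. For every $M$, $N$ and $X$, there is an exact formula for the probability that $\det(I-W)<0$ (Theorem 1).
2. Outside the window in the abstract, $W$ is stable except with a probability controlled by the stable rank of $X$ alone (Theorem 2). Together with Theorem 1, this gives a necessary and sufficient condition for stability with high probability (Corollary 1).
3. Inside the window, if $X$ is well spread, the number of unstable eigenvalues is proportional to the rank of $X$, however slowly the rank grows (Theorem 3).

### 1.1 Related work

Kausik et al. (2024) extend the test error formula of Sonthalia & Nadakuditi (2023) to general low rank data. Ghane et al. (2026) compute the test error for general data and noise covariances when $N>M$. Graikos et al. (2026) study the spectra of denoiser Jacobians empirically.

The closest result we know is due to Cohen (2025), who builds on Akemann et al. (2021). He takes the pairs $(X_{ij},Y_{ij})$ to be i.i.d. Gaussian and, assuming a conjecture on the absence of outliers, derives a disc as the limiting support of the spectrum of $XY^\dagger$. When $Y$ is $X$ plus independent noise, his disc reaches the point $1$ exactly at our threshold. Our results are unconditional, control every eigenvalue, and allow any deterministic $X$. This includes low rank data, for which the limiting spectral distribution is a point mass at zero.

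Sharp spectral radius bounds are known for matrices with independent entries (Alt et al., 2021; Han, 2025), but $W$ is not of this type. For rotationally invariant matrices, the normalized Frobenius norm gives the outer radius of the limiting spectrum (Haagerup & Larsen, 2000; Guionnet et al., 2011). Our Lemma 2 is an elementary finite size counterpart of that fact. Our Lemma 3 uses the method of random characteristics (von Soosten & Warzel, 2019; see Cipolloni et al., 2024, for non-Hermitian matrices), run here with dimension free Schatten norm estimates.

## 2 Problem Set Up

The columns of $X\in\mathbb R^{M\times N}$ are the clean training points. We absorb the scale $\theta_{trn}$ of Sonthalia & Nadakuditi (2023) into $X$. The noisy training data is $Y=X+A$.

**Definition 1.** *A square matrix is* stable *if all of its eigenvalues have modulus less than one.*

Consider the corrupt and denoise chain $y_{k+1}=W(y_k+a_k)$, where the $a_k$ are independent standard Gaussian vectors. It has a stationary law exactly when $W$ is stable. Indeed, $\sum_{k\ge1}W^ka_k$ converges if $W$ is stable. Otherwise, the projection on a suitable left eigenvector accumulates Gaussian noise of unbounded variance.

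**For which training set sizes and noise levels is the trained denoiser stable, and how does the answer depend on the data?**

### 2.1 Signal to Noise Ratio (SNR)

Scaling $X$ and $A$ together does not change the denoiser, so we give the noise entries variance one. Define
$$\rho=\frac{\|X\|_F^2}{\mathbb E\|A\|_F^2}=\frac{\|X\|_F^2}{MN},\qquad c=\frac MN,\qquad \gamma=\frac{\rho}{\max(c,1/c)-1}.$$
The SNR $\rho$ is the quantity $\hat\theta_{trn}^2$ of Sonthalia & Nadakuditi (2023). The window in the abstract is the region $\gamma>1$, where $\gamma=\infty$ if $c=1$.

## 3 Theoretical Problem Assumptions

**Assumption 1 (data).** *$X$ is a fixed nonzero matrix, with rank $r$, singular values $\sigma_1\ge\dots\ge\sigma_r>0$, and stable rank $s=\|X\|_F^2/\sigma_1^2$.*

**Assumption 2 (noise).** *The entries of $A$ are i.i.d. $\mathcal N(0,1)$.*

**Assumption 3 (model).** *The denoiser is $W=XY^\dagger$, the minimum norm minimizer of $\|X-WY\|_F^2$.*

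Throughout, $C$ is a large constant that may change from line to line. It depends only on the parameter $\varepsilon$ or $d$ in the statement at hand.

## 4 Theoretical Results and Consequences

Let $\xi$ be uniform on the unit sphere of $\mathbb R^{\max(M,N)}$. With an independent chi-squared variable in the denominator, set
$$\Gamma=\frac{\sum_{i\le r}\sigma_i^2\xi_i^2}{\chi^2_{|N-M|+1}}.$$

**Theorem 1.** *For all $M$, $N$ and $X$,*
$$\Pr[\det(I-W)<0]=\tfrac12\Pr[\Gamma>1].$$

On the event on the left, $W$ has an odd number of real eigenvalues greater than one, so it is unstable. For the next two theorems we assume
$$\min(M,N)\le(1-\varepsilon)\max(M,N),\qquad 0<\varepsilon<1.\tag{1}$$

**Theorem 2.** *If (1) holds and $\gamma\le1-\varepsilon$, then*
$$\Pr[W\text{ is not stable}]\le Ce^{-\sqrt s/C}.$$

**Corollary 1.** *Let $M,N\to\infty$ with $c\to c_0\in(0,\infty)$ and $\rho\to\rho_0\in(0,\infty)$. Suppose $\max(c_0,1/c_0)\ne1+\rho_0$. Then $\Pr[W\text{ is stable}]\to1$ if and only if*
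$$\max(c_0,1/c_0)>1+\rho_0\quad\text{and}\quad s\to\infty.$$
*If $\max(c_0,1/c_0)<1+\rho_0$ and $s\to\infty$, then $\Pr[\det(I-W)<0]\to1/2$.*

Instability becomes overwhelmingly likely if the SNR stays above the threshold after a small fraction of the leading singular values is deleted.

**Theorem 3.** *Suppose that (1) holds, that $\gamma\le1/\varepsilon$, and that*
$$\gamma\sum_{i>\varepsilon r}\sigma_i^2\ge(1+\varepsilon)\|X\|_F^2.\tag{2}$$
*There is $\delta=\delta(\varepsilon)>0$ such that, with probability at least $1-C/r$, at least $\delta r$ eigenvalues of $W$ have real part greater than $1+\delta r/\max(M,N)$.*

### 4.1 Data Distributions

By conditioning on $X$, the theorems apply to any random data that is independent of the noise. The data points may be dependent, repeated, or on a nonlinear manifold.

If $s/r$ is bounded below and $\gamma$ converges to a number larger than one, then (2) eventually holds for a small fixed $\varepsilon$. So for such data with $r\to\infty$, the limiting probability of stability jumps from one to zero at $\gamma=1$. This covers well conditioned data of rank $\log\log N$ as well as data of full rank.

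### 4.2 Insights and Phenomena

**More data can destabilize.** At $\rho=1$, the window is $M/2<N<2M$. Using each clean point $k$ times with fresh noise multiplies $N$ by $k$ and preserves $\rho$ and $s$. Hence data augmentation can carry a stable denoiser into the window, which it leaves once $kN>(1+\rho)M$.

**Noise as a stabilizer.** For $c\neq1$ and large stable rank, the required noise level is given by $\rho<\max(c,1/c)-1$. This amount of noise diverges at the interpolation threshold, and computing it needs only $\|X\|_F$.

**Rank one data has no sharp threshold.** If $r=1$ and $c\neq1$ and $\rho$ are fixed, then $\Gamma$ converges in law to $\gamma Z^2$ with $Z\sim\mathcal N(0,1)$. By Theorem 1, the single nonzero eigenvalue exceeds one with limiting probability $\Pr[Z>\gamma^{-1/2}]$.

For $c>1$, the optimal noise rule of Sonthalia & Nadakuditi (2023) is $\rho=2(c-1)\rho_{tst}$ to leading order, where $\rho_{tst}$ is the test SNR. This rule keeps $\gamma=2\rho_{tst}$ constant. At test SNR one, the tuned denoiser therefore has an eigenvalue above one with limiting probability about $0.24$, for every $c>1$.

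## 5 Proof of the Theorems

We state the lemmas in five steps and deduce the theorems from them. The lemmas are proved in Appendix A.

The matrices $XY^\dagger$ and $X^T(Y^T)^\dagger=(Y^\dagger X)^T$ have the same nonzero eigenvalues, with multiplicity. Also, $\gamma,r,s,\Gamma$ are invariant under transposition. **We therefore assume $M\le N$.**

Put $n=N-M$ and $\nu=n/N$. Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $X^TX/N$, at least $n$ of which vanish. Write $\langle f\rangle=N^{-1}\sum_{i\le N}f(\lambda_i)$. For $n>0$ we have $\langle\lambda\rangle=\gamma\nu$, and (1) says that $\nu\ge\varepsilon$.

### 5.1 Step 1: Replace the eigenvalues by zeros of a determinant

Define
$$F(t)=\det\big((A+tX)Y^T\big),\qquad \mathbb D=\{t\in\mathbb C:|1-t|\le1\}.$$

**Lemma 1.** *Almost surely, $F(t)=\det(YY^T)\det(I-(1-t)W)$, and $W$ is stable if and only if $F$ has no zero in $\mathbb D$. Moreover, almost surely*
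$$F(0)=\det(AA^T)\det(I+K)\ne0,$$
*where $K$ is a random $r\times r$ matrix such that $KO\overset d=K$ for each fixed orthogonal $O$, and $\|Ku\|^2\overset d=\Gamma$ for each fixed unit vector $u$.*

### 5.2 Step 2: Average over rotations

**Lemma 2.** *Let $B\in\mathbb R^{r\times r}$ be fixed, let $O$ be Haar distributed on $O(r)$, and let $u$ be a uniform unit vector. Suppose that almost surely $I+BO$ is invertible and $\|Bu\|\ne1$. Then*
$$\mathbb E\operatorname{sign}\det(I+BO)=\Pr[\|Bu\|<1].\tag{3}$$
*If $r\ge3$, then also*
$$\mathbb E\,\frac{\sigma_{\min}(I+BO)^2}{|\det(I+BO)|}\le\mathbb E\max(1,\|Bu\|)^{2-r}.\tag{4}$$

*Proof of Theorem 1.* Take $O$ independent of $K$, so that $KO\overset d=K$. Since $\det(I+K)\neq0$ almost surely and $\Gamma$ has no atoms, Lemma 2 applies to almost every value of $K$. Averaging (3) gives $\mathbb E\operatorname{sign}\det(I-W)=\Pr[\Gamma<1]$. This is equivalent to the claim. ∎

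*Proof of Corollary 1.* Sufficiency follows from Theorem 2. For the other claims, write $\xi=Z/\|Z\|$ with $Z\sim\mathcal N(0,I_N)$. Then
$$\Gamma=Q\cdot\frac{N}{\|Z\|^2}\cdot\frac{\rho M}{\chi^2_{n+1}},\qquad Q=\frac{\sum_i\sigma_i^2Z_i^2}{\|X\|_F^2}.$$
In probability, $\|Z\|^2/N\to1$ and $\chi^2_{n+1}/(\rho M)\to(\max(c_0,1/c_0)-1)/\rho_0$.

We have $\mathbb EQ=1$ and $\operatorname{Var}Q\le2/s$. So inside the window, $s\to\infty$ implies $\Pr[\Gamma>1]\to1$. We also have $Q\ge Z_1^2/s$. So along any subsequence with bounded $s$, the probability $\Pr[\Gamma>1]$ stays bounded away from zero. Now apply Theorem 1. ∎

### 5.3 Step 3: A dimension free invertibility estimate

Partition complex matrices $Q$ of size $M+N$ into blocks $Q_{jk}$, with diagonal blocks of sizes $M$ and $N$. Set
$$H(A)=\begin{pmatrix}0&A\\A^T&0\end{pmatrix},\qquad \mathcal S(Q)=\begin{pmatrix}(\operatorname{Tr}Q_{22})I_M&0\\0&(\operatorname{Tr}Q_{11})I_N\end{pmatrix}.$$
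For a deterministic invertible matrix $\Lambda$, write
$$G^0=\Lambda^{-1},\qquad\phi_{jk}=\|G^0_{jk}\|_F^2,\qquad\Delta=(1-\phi_{12})(1-\phi_{21})-\phi_{11}\phi_{22}.$$

**Lemma 3.** *Let $0<d<1$. Suppose that $\phi_{12},\phi_{21}<1$, that $\phi_{11},\phi_{22}\le1/d$, that $\Delta\ge d$, and that $\|G^0\|\le\eta$. With probability at least $1-Ce^{-1/(C\eta)}$, the matrix $L=\Lambda+\mathcal S(G^0)+H(A)$ is invertible, $\|L^{-1}\|\le1$, and*
$$\Big|\log|\det L|-\log|\det\Lambda|-\operatorname{Re}\big(\operatorname{Tr}G^0_{11}\operatorname{Tr}G^0_{22}\big)\Big|\le1/\eta.\tag{5}$$

### 5.4 Step 4: Cover the whole disc

From now on $\nu\ge\varepsilon$. For $\omega\in\mathbb C$ with every $1+\omega\lambda_i\neq0$, define
$$\kappa=\kappa(\omega)=\Big\langle\frac1{1+\omega\lambda}\Big\rangle,\qquad m_j=\Big\langle\frac{\lambda^j}{|1+\omega\lambda|^2}\Big\rangle\quad(j=0,1).$$

**Lemma 4.** *Suppose $\kappa\neq0$, and let $t=\omega\kappa$ and $b=\sqrt N\nu/\kappa$. For any $X$, including $X=0$, the choice*
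$$\Lambda=\begin{pmatrix}\sqrt N\kappa I&tX\\X^T&-\sqrt NI\end{pmatrix}\quad\text{gives}\quad L=\begin{pmatrix}0&A+tX\\Y^T&-bI\end{pmatrix},\qquad|\det L|=|b|^n|F(t)|.$$
*Furthermore,*
$$\phi_{11}=\frac{m_0-\nu}{|\kappa|^2},\quad\phi_{22}=m_0,\quad\phi_{12}=|\omega|^2m_1,\quad\phi_{21}=\frac{m_1}{|\kappa|^2},\quad\Delta=\frac{\nu m_0-|1-t|^2m_1}{|\kappa|^2},\tag{6}$$
$$\|G^0\|^2\le\max_{i\le N}\frac{1+|\kappa|^2+(1+|t|^2)\lambda_i}{N|\kappa|^2|1+\omega\lambda_i|^2}.\tag{7}$$
*For real $\omega\ge0$, the left side of (5) equals $\big|\log|F(t)|-g_0-g(\omega)\big|$, where*
$$g_0=M\log N-n\log\nu-M,\qquad g(\omega)=\sum_i\log(1+\omega\lambda_i)+N(\log\kappa+1-\kappa).$$

At $\omega=0$, formula (6) gives $\Delta=\nu(1-\gamma)$. The next lemma shows that $\Delta$ is no smaller anywhere else on $\mathbb D$, whatever the data. This is why the threshold depends only on the SNR.

**Lemma 5.** *Let $\gamma<1$ and $d_0=\nu(1-\gamma)$. For each $t\in\mathbb D$ there is $\omega$ with $\omega\kappa(\omega)=t$ such that*
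$$\Delta\ge d_0,\quad\phi_{12},\phi_{21}\le1-d_0,\quad\phi_{11}\le1/d_0,\quad\phi_{22}\le2,\quad d_0\nu\le|\kappa|^2\le2,$$
*and $|1+\omega\lambda|^2\ge(1+|\omega|^2\lambda^2)/2$ for all $\lambda\ge0$.*

*Proof of Theorem 2.* Fix $t\in\mathbb D$ and take $\omega$ from Lemma 5. Then $|\omega|\ge|t|/\sqrt2$. Also $\lambda_1=\gamma n/s\le N/s$ and $s\le N$. So (7) gives
$$\|G^0\|^2\le\frac CN\Big(1+\min\big(\lambda_1,|t|^{-1}\big)\Big)\le\frac{C}{\max(s,N|t|)}.$$
By Lemma 3 with $d=\varepsilon^2/2$, we have $\|L^{-1}\|\le1$ except with probability $C\exp(-\sqrt{\max(s,N|t|)}/C)$.

Note that $\|X\|^2\le\|X\|_F^2=\gamma\nu N^2\le N^2$. If $|t'-t|\le1/(2N)$, replacing $t$ by $t'$ in the upper right block of $L$ changes it by at most $1/2$ in norm. When $\|L^{-1}\|\le1$, the new matrix is invertible. Its determinant has modulus $|b|^n|F(t')|$, so $F(t')\ne0$.

Take a maximal $1/(2N)$-separated subset of $\mathbb D$. It has at most $C(k+1)$ points with $k\le N|t|<k+1$. Hence $F$ has a zero in $\mathbb D$ with probability at most
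$$\sum_{k\ge0}C(k+1)e^{-\sqrt{\max(s,k)}/C}\le Ce^{-\sqrt s/C}.$$
Lemma 1 completes the proof. ∎

### 5.5 Step 5: Force eigenvalues past one

In this step we assume the hypotheses of Theorem 3. Put $v=r/N$ and $t(x)=vx/(1+vx)$ for $x\ge0$. On $[0,\infty)$, the map $\omega\mapsto\omega\kappa(\omega)$ has derivative $m_0\in[\nu,1]$. So a unique $\omega(x)\ge0$ solves $\omega\kappa(\omega)=t(x)$. Define
$$p(x)=\log(1+vx)+\frac1r\log\frac{|F(t(x))|}{\det(AA^T)},\qquad h(x)=\log(1+vx)+\frac{g(\omega(x))}r.$$

**Lemma 6.** *With probability at least $1-C/r$, we have $p(0)\ge1/C$.*

**Lemma 7.** *For each $x\in\mathcal I=[\varepsilon^{-2},2\varepsilon^{-2}]$,*
$$\Pr\big[|p(x)-h(x)|>C/\sqrt r\big]\le Ce^{-\sqrt r/C}.$$
*Every sequence of data matrices satisfying the hypotheses with the same $\varepsilon$ has a subsequence along which $h$ converges pointwise on $(0,\infty)$ to a real analytic function $h_\infty$ with $h_\infty(0+)=0$.*

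The idea is that, without eigenvalues to the right of one, the agreement of $p$ and $h$ would extend from $\mathcal I$ to zero. That would contradict Lemma 6.

*Proof of Theorem 3.* Let $\mathcal E$ be the event that $p(0)\ge1/C$ and that $|p-h|\le C/\sqrt r$ on $\mathcal I$ outside a set of measure at most $1/r$. By the two lemmas, Fubini's theorem and Markov's inequality, $\Pr[\mathcal E]\ge1-C/r$. It suffices to find $\delta>0$ such that the conclusion holds on $\mathcal E$ whenever $r\ge1/\delta$.

Suppose there is no such $\delta$. For each $k$, choose a data matrix of rank at least $k$ and an outcome in $\mathcal E$ for which the conclusion fails with $\delta=1/k$. Write $p_k$ for the corresponding function $p$. The rest of the argument is deterministic.

Since $W$ has rank at most $r$, its eigenvalues are $M-r$ zeros together with some $z_1,\dots,z_r$. Let $\mu_k$ be the empirical measure of the points $w_j=(z_j-1)/v$. By Lemma 1,
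$$(1+vx)^rF(t(x))=\det(YY^T)\,v^r\prod_{j\le r}(x-w_j).$$
Therefore $p_k=a_k+V_k$ for a constant $a_k$, where
$$V_k(x)=\int\log\frac{|x-w|}{1+|w|}\,d\mu_k(w).$$
Give the integrand the value zero at $w=\infty$. Pass to a subsequence as in Lemma 7 along which $\mu_k$ also converges weakly on the Riemann sphere. Call the limit $\mu$, and define $V$ from $\mu$ in the same way.

Since $\mu_k(\operatorname{Re}w>1/k)<1/k$, the measure $\mu$ gives no mass to the open right half plane. Hence $V$ is real analytic on $(0,\infty)$, and $V(0)\le V(x)$ for all $x>0$.

For $\alpha>0$, replacing $|x-w|$ by $\max(|x-w|,\alpha)$ makes the integrand jointly continuous. It changes the integrand by at most $2\alpha$ in $L^1(\mathcal I)$, uniformly in $w$. So $V_k\to V$ in $L^1(\mathcal I)$. Also $p_k\to h_\infty$ in measure on $\mathcal I$. Thus $a_k$ has a finite limit $a$, and $a+V=h_\infty$ on $\mathcal I$. By analyticity, this equality holds on all of $(0,\infty)$.

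At $x=0$ the integrand is upper semicontinuous and bounded above. So for every $x>0$,
$$1/C\le\limsup_kp_k(0)\le a+V(0)\le a+V(x)=h_\infty(x).$$
Letting $x\to0$ gives a contradiction. ∎

## 6 Conclusion

The interpolation threshold of a linear denoiser lies inside a window of training set sizes in which the denoiser cannot be safely iterated. For data of large stable rank, the endpoints are $M/(1+\rho)$ and $M(1+\rho)$, so the training noise sets the width of the window.

Two questions remain. Inside the window, we prove instability with probability tending to one only under the hypotheses of Theorem 3. For other data of diverging stable rank, such as $\sigma_i^2\propto1/i$, we obtain only $1/2-o(1)$. We have also treated only Gaussian noise, rather than all the bi-invariant noise distributions of Sonthalia & Nadakuditi (2023).

## A Proofs

### A.1 Step 1: Proof of Lemma 1

Almost surely $A$ and $Y$ have full row rank, so $W=XY^T(YY^T)^{-1}$. The first identity follows from $A+tX=Y-(1-t)X$. A nonzero eigenvalue $z$ corresponds to the zero $t=1-1/z$, which lies in $\mathbb D$ exactly when $|z|\ge1$.

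As a polynomial in $A$, $F(0)$ has top degree part $\det(AA^T)$. So it is nonzero almost surely. Transposing,
$$F(0)=\det((A+X)A^T)=\det(I+XA^\dagger)\det(AA^T).$$
Let the columns of $U$ be an orthonormal basis of the range of $X$, and put $K=U^TXA^\dagger U$. Then $\det(I+XA^\dagger)=\det(I+K)$.

For orthogonal $O$, let $\tilde O=UOU^T+I-UU^T$. Replacing $A$ by $\tilde O^TA$ preserves its law and replaces $K$ by $KO$.

Finally, $\|Ku\|=\|XA^\dagger Uu\|$. The vector $A^\dagger Uu$ is rotationally invariant in $\mathbb R^N$. Its squared norm is $(Uu)^T(AA^T)^{-1}Uu$, which has the law of $1/\chi^2_{n+1}$. Hence $\|Ku\|^2\overset d=\Gamma$. ∎

### A.2 Step 2: Proof of Lemma 2

The matrix $I+BO$ is orthogonally similar to $I+OB$, and $O^T$ is also Haar distributed. So we may work with $T=I+O^TB$.

Take $u$ independent of $O$, and put $u'=Ou$. Then $u$ and $u'$ are independent uniform unit vectors, and $\|Tu\|=\|u'+Bu\|$. Computing the volume of $\{x:\|Tx\|\le1\}$ in polar coordinates gives
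$$|\det T|^{-1}=\mathbb E_u\|Tu\|^{-r}.\tag{8}$$
Hence
$$\mathbb E\operatorname{sign}\det T=\mathbb E\big[\det T\,\|u'+Bu\|^{-r}\big],$$
and the absolute value of the integrand has expectation one.

Given $u$, work in an orthonormal basis whose first vector is $u$. Replace $O$ by $OR$, where $R=\operatorname{diag}(1,\pm1,\dots,\pm1)$. This preserves both $u'$ and the law of $O$. By multilinearity in the rows, the average of $\det(I+RO^TB)$ over the signs is $1+u'\cdot Bu$. With $y=Bu$, we obtain
$$\mathbb E\operatorname{sign}\det T=\mathbb E_u\mathbb E_{u'}\frac{u'\cdot(u'+y)}{\|u'+y\|^r}.$$
The inner expectation is the normalized flux through the unit sphere of a point source at $-y$. By the divergence theorem, it is one if $\|y\|<1$ and zero if $\|y\|>1$. This proves (3).

By (8), $\sigma_{\min}(T)^2/|\det T|\le\mathbb E_u\|Tu\|^{2-r}$. Newton's shell theorem states that $\mathbb E_{u'}\|u'+y\|^{2-r}=\max(1,\|y\|)^{2-r}$. This proves (4). ∎

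### A.3 Step 3: Proof of Lemma 3

We may assume that $\eta$ is small in terms of $d$, since otherwise the claim is vacuous for large $C$.

**The flow.** Let $A_\tau$, $0\le\tau\le1$, have independent standard Brownian entries, with $A_1=A$. Put
$$H=H(A_\tau),\qquad L_\tau=\Lambda+\tau\mathcal S(G^0)+H,\qquad G=L_\tau^{-1}.$$
An entrywise calculation gives
$$dH\,Q\,dH=(\mathcal S(Q)+\mathcal T(Q))\,d\tau,\qquad\mathcal T(Q)=\begin{pmatrix}0&Q_{21}^T\\Q_{12}^T&0\end{pmatrix}.$$
The map $\mathcal T$ increases neither the operator norm nor the Frobenius norm. While $L_\tau$ is invertible, Itô's formula gives
$$dG=-G\,dH\,G+GEG\,d\tau,\qquad E=\mathcal S(G-G^0)+\mathcal T(G).\tag{9}$$

We use two facts about martingales. First, the real and imaginary parts of $\int\operatorname{Tr}(Q\,dH)$ have quadratic variation at most $2\int\|Q\|_F^2\,d\tau$. Second, a continuous real martingale that starts at zero and has quadratic variation at most $q$ leaves $[-y,y]$ with probability at most $2e^{-y^2/(2q)}$.

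**The stopping time.** Let $P_1,P_2$ be the two block projections, and let $\|\cdot\|_p$ be the Schatten norms. We track
$$\psi=\|G\|_4^4,\qquad e_j=\operatorname{Tr}P_j(G-G^0),\qquad\Phi_{jk}=\|P_jGP_k\|_F^2,$$
and write $|e|=|e_1|+|e_2|$. Initially $e=0$, $\Phi=\phi$, and $\psi\le\|G^0\|^2\|G^0\|_F^2\le4\eta^2/d$.

Let $J=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. For $0\le\tau\le1$,
$$\det(I-\tau J\phi)=(1-\tau\phi_{12})(1-\tau\phi_{21})-\tau^2\phi_{11}\phi_{22}\ge d.$$
So $\bar\Phi=\phi(I-\tau J\phi)^{-1}$ is bounded by $C$. It solves $\bar\Phi'=\bar\Phi J\bar\Phi$ with $\bar\Phi(0)=\phi$.

Stop at time one, or earlier at the first time that
$$\psi\ge C_0\eta^2,\qquad|e|\ge1,\qquad\text{or}\qquad\|\Phi-\bar\Phi\|\ge1.$$
The constant $C_0>4/d$ is chosen below, and we assume $C_0\eta^2\le1$. Up to the stopping time,
$$\|G\|_F\le C,\qquad\|G\|\le\psi^{1/4}\le1,\qquad\|E\|\le2,$$
with $C$ independent of $C_0$. In particular, $L_\tau$ stays invertible. All estimates below concern the stopped processes.

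**Control of $\psi$.** Apply (9) to $\psi=\operatorname{Tr}(G^*GG^*G)$. The first order drift is at most $4\|E\|\|G\|\psi$.

Each of the six second order terms has the form $\operatorname{Tr}(Q\,dH\,Q'\,dH)$, where $Q,Q'$ are words in $G,G^*$ of lengths $(2,4)$ or $(3,3)$. Its rate is at most $3\|Q\|_1\|Q'\|_1$. By Hölder's inequality and $\|G\|_3^6\le\|G\|_F^2\psi$, this is at most $3\|G\|_F^2\psi$. So the total drift is at most $C_1\psi$, with $C_1$ independent of $C_0$.

The martingale part has quadratic variation rate at most $32\|G\|_{10}^{10}\le32(C_0\eta^2)^{5/2}$. Fix $C_0=2(4/d+1)e^{C_1}$. The martingale stays within $\eta^2$ except with probability $2e^{-1/(C\eta)}$. Gronwall's inequality then gives $\psi\le C_0\eta^2/2$.

Now that $C_0$ is fixed, we have $\|G\|\le C\sqrt\eta$ up to the stopping time.

**Control of $e$.** By (9),
$$de_j=-\operatorname{Tr}(GP_jG\,dH)+\operatorname{Tr}(GP_jGE)\,d\tau.$$
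The drift has modulus at most $\|G\|_F^2\|E\|\le C(|e|+\sqrt\eta)$. The quadratic variation rate is at most $2\psi\le C\eta^2$. So the martingale parts stay within $\sqrt\eta$ except with probability $Ce^{-1/(C\eta)}$. Gronwall's inequality then gives $|e|\le C\sqrt\eta$.

**Control of $\Phi$.** The second order term in $d\Phi_{jk}$ is $\operatorname{Tr}(Q\,dH\,Q'\,dH)$, with $Q=G^*P_jG$ and $Q'=GP_kG^*$. Here
$$\operatorname{Tr}(Q\mathcal S(Q'))=\Phi_{j1}\Phi_{2k}+\Phi_{j2}\Phi_{1k}=(\Phi J\Phi)_{jk},\qquad|\operatorname{Tr}(Q\mathcal T(Q'))|\le\psi.$$
The first order drift has modulus at most $2\|E\|\|G\|\|G\|_F^2\le C\sqrt\eta$. The quadratic variation rate is at most $8\|G\|_6^6\le C\eta^3$. So, except with probability $Ce^{-1/(C\eta)}$,
$$\Big\|\Phi(\tau)-\phi-\int_0^\tau\Phi J\Phi\Big\|\le C\sqrt\eta$$
up to the stopping time. Both $\Phi$ and $\bar\Phi$ are bounded, so Gronwall's inequality gives $\|\Phi-\bar\Phi\|\le C\sqrt\eta$.

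On the intersection of these three events, none of the barriers is reached when $\eta$ is small. So the flow runs to time one, and $\|L^{-1}\|\le1$.

**The determinant.** By Itô's formula, $\log|\det L_\tau|$ has martingale part $\operatorname{Re}\int\operatorname{Tr}(G\,dH)$. Its drift is the real part of
$$\operatorname{Tr}G\mathcal S(G^0)-\tfrac12\operatorname{Tr}G\mathcal S(G)-\tfrac12\operatorname{Tr}G\mathcal T(G)=\operatorname{Tr}G^0_{11}\operatorname{Tr}G^0_{22}-e_1e_2-\tfrac12\operatorname{Tr}G\mathcal T(G).$$
The last two terms and the quadratic variation are bounded by $C$. The martingale stays within $1/(2\eta)$ except with probability $2e^{-1/(C\eta^2)}$. This proves (5) for small $\eta$. ∎

### A.4 Step 4: Proofs of Lemmas 4 and 5

*Proof of Lemma 4.* In the singular bases of $X$, the matrix $\Lambda$ splits into $n$ scalars $-\sqrt N$ and $M$ blocks of size two. The inverses of these blocks are
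$$\frac{1}{\sqrt N\kappa(1+\omega\lambda_i)}\begin{pmatrix}1&t\sqrt{\lambda_i}\\\sqrt{\lambda_i}&-\kappa\end{pmatrix}.$$
This gives (7) and the four formulas for $\phi_{jk}$. It also gives
$$\operatorname{Tr}G^0_{22}=-\sqrt N\kappa,\qquad\operatorname{Tr}G^0_{11}=\sqrt N(1-\nu/\kappa).$$
The form of $L$ follows, and a Schur complement gives its determinant.

Next, $\kappa=m_0+\bar\omega m_1$, so $t=\omega m_0+|\omega|^2m_1$. Hence
$$|\kappa|^2-m_0^2+|\omega|^2m_1^2=2m_1\operatorname{Re}t.$$
Using this identity,
$$|\kappa|^2\Delta=(|\kappa|^2-m_1)(1-|\omega|^2m_1)-m_0(m_0-\nu)=\nu m_0-m_1\big(1-2\operatorname{Re}t+|t|^2\big),$$
which completes (6).

For the last claim, substitute $|\det L|=b^n|F(t)|$ into (5), together with
$$|\det\Lambda|=N^{(M+N)/2}\kappa^M\prod_i(1+\omega\lambda_i),\qquad\operatorname{Tr}G^0_{11}\operatorname{Tr}G^0_{22}=N(1-\kappa)-M.\qquad∎$$

*Proof of Lemma 5.* Call $\omega$ *admissible* if every $1+\omega\lambda_i$ is nonzero, $\kappa\ne0$, and $\phi_{12},\phi_{21}<1$. We first prove the bounds for every admissible $\omega$ with $t=\omega\kappa\in\mathbb D$.

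Put $\beta=m_1/m_0$. Since $t\in\mathbb D$ and $\phi_{21}<1$,
$$2m_0\operatorname{Re}\omega+2|\omega|^2m_1=2\operatorname{Re}t\ge|t|^2\ge|\omega|^2m_1.$$
Therefore
$$2\operatorname{Re}\omega\ge-|\omega|^2\beta.\tag{10}$$
Let $f(\lambda)=|1+\omega\lambda|^2$. By (10), for all $\lambda\ge0$,
$$(\lambda-\beta)(f(\lambda)-f(\beta))=(\lambda-\beta)^2\big(2\operatorname{Re}\omega+|\omega|^2(\lambda+\beta)\big)\ge0.$$
Divide by $f(\lambda)$ and average over the $\lambda_i$. Since $\langle(\lambda-\beta)/f\rangle=0$, we obtain
$$\beta\le\langle\lambda\rangle=\gamma\nu.$$

Now (6) gives $\Delta\ge d_0m_0/|\kappa|^2$. By Cauchy–Schwarz, $|\kappa|^2\le m_0$, so $\Delta\ge d_0$. The definition of $\Delta$ then gives $\phi_{12},\phi_{21}\le1-d_0$ and $\phi_{11}\phi_{22}\le1$.

The last inequality says that $m_0-\nu\le|\kappa|^2/m_0\le1$. Hence $|\kappa|^2\le m_0\le2$. Since $\Delta\le1$ and $m_0\ge\nu$, we also have $|\kappa|^2\ge d_0m_0\ge d_0\nu$, and so $\phi_{11}\le1/d_0$.

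Finally, $|\omega|^2\beta^2=\phi_{12}\beta/m_0\le1$. So (10) gives $2\operatorname{Re}\omega\ge-|\omega|$, and
$$f(\lambda)\ge1-|\omega|\lambda+|\omega|^2\lambda^2\ge(1+|\omega|^2\lambda^2)/2.$$

It remains to prove existence. Let $\mathbb D'$ be the set of $t\in\mathbb D$ that have an admissible preimage. It contains $0$, because $\omega=0$ is admissible. It is open in $\mathbb D$, because admissibility is an open condition and the nonconstant rational function $\omega\kappa(\omega)$ is an open map. It is closed, because the bounds above give $|\omega|\le2/\sqrt{d_0\nu}$ and show that limits of such preimages are admissible. Since $\mathbb D$ is connected, $\mathbb D'=\mathbb D$. ∎

### A.5 Step 5: Proofs of Lemmas 6 and 7

We use the theorem on orthogonal perturbations of Rudelson & Vershynin (2014), which states the following. Let $B$ be a real $r\times r$ matrix with $r\ge2$. Suppose that $\|B\|\le R$ for some $R\ge1$, and that $B$ has operator norm distance at least $\alpha\in(0,1)$ from $O(r)$. Then for Haar distributed $O\in O(r)$ and all $y>0$,
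$$\Pr[\sigma_{\min}(B+O)\le y]\le y^{k_1}(Rr/\alpha)^{k_2},\tag{11}$$
where $k_1,k_2>0$ are absolute constants.

*Proof of Lemma 6.* We may assume that $r$ is large. With $q_i=\lambda_i/n$ and $Z\sim\mathcal N(0,I_N)$,
$$\Gamma\overset d=\Big(\sum_iq_iZ_i^2\Big)\frac N{\|Z\|^2}\,\frac n{\chi^2_{n+1}},\qquad\sum_iq_i=\gamma\le1/\varepsilon.$$
By (2), the weights with $i>\varepsilon r$ sum to at least $1+\varepsilon$. Each of them is at most $\gamma/i\le1/(\varepsilon^2r)$. Also $N\ge n\ge\varepsilon r$. Applying Bernstein's inequality to the three factors gives
$$\Pr[\Gamma\le1+\varepsilon/2]\le Ce^{-r/C}.\tag{12}$$

Let $T=I+KO$, with $O$ Haar distributed and independent of $K$. By Lemma 1, $p(0)$ has the law of $r^{-1}\log|\det T|$. By (4) and (12), there is $a=a(\varepsilon)>0$ such that
$$\mathbb E\frac{\sigma_{\min}(T)^2}{|\det T|}\le\mathbb E\max(1,\Gamma)^{1-r/2}\le Ce^{-ar}.$$
By Markov's inequality, $|\det T|\ge e^{ar/2}\sigma_{\min}(T)^2$ except with probability $Ce^{-ar/2}$.

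Next, $\mathbb E\|K\|_F^2=r\,\mathbb E\Gamma=r\gamma n/(n-1)$. So $\|K\|\le r$ except with probability $C/r$. By (12), $\|K\|\ge\sqrt{1+\varepsilon/2}$ except with probability $Ce^{-r/C}$. In that case $K$ is at distance at least $\varepsilon/5$ from $O(r)$.

Since $\sigma_{\min}(T)=\sigma_{\min}(K+O^T)$, we can apply (11) conditionally on $K$. It shows that $\sigma_{\min}(T)\ge e^{-ar/8}$ except with total probability $C/r$. Thus $|\det T|\ge e^{ar/4}$ with probability at least $1-C/r$. ∎

*Proof of Lemma 7.* Fix $x\in\mathcal I$, and write $t=t(x)$ and $\omega=\omega(x)$. Then $\kappa,m_0\in[\varepsilon,1]$ and $\omega\ge t\ge v/2$. Only $r$ of the $\lambda_i$ are nonzero, and $\lambda/(1+\omega\lambda)^2\le1/(4\omega)$. Therefore
$$(1-t)^2m_1\le\frac{v(1-t)^2}{4t}=\frac1{4x(1+vx)}\le\frac{\varepsilon^2}4.$$
By (6), $\Delta\ge3\varepsilon^2/4$ and $\phi_{11},\phi_{22}\le\varepsilon^{-2}$.

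Since $\Delta>0$, the numbers $\phi_{12}$ and $\phi_{21}$ lie on the same side of one. Their product is $(\omega m_1/\kappa)^2$, which is less than one because $\kappa=m_0+\omega m_1$. So both are less than one. Also, (7) gives $\|G^0\|^2\le3/(\varepsilon^2r)$.

Lemmas 3 and 4 now show that
$$\big|\log|F(t)|-g_0-g(\omega)\big|\le C\sqrt r$$
except with probability $Ce^{-\sqrt r/C}$. Apply the same lemmas with $X=0$ and $\omega=0$, where $\Delta=\nu$ and $\|G^0\|^2\le2/r$. This gives $|\log\det(AA^T)-g_0|\le C\sqrt r$ with the same probability bound. Subtracting proves the first claim.

For the second claim, let $\pi$ be the empirical measure of $v\lambda_1,\dots,v\lambda_r$. Its mean is $\gamma\nu\le1/\varepsilon$. Put
$$\zeta=\frac{\omega}{v},\qquad D(\zeta)=\int\frac{\zeta\ell}{1+\zeta\ell}\,d\pi(\ell).$$
Then $\kappa=1-vD(\zeta)\ge\varepsilon$. For every $x>0$, the value $\zeta=\zeta(x)$ is determined by
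$$\zeta\,(1-vD(\zeta))=\frac x{1+vx},\tag{13}$$
and
$$h(x)=\log(1+vx)+\int\log(1+\zeta\ell)\,d\pi(\ell)+\frac{\log(1-vD(\zeta))+vD(\zeta)}v.\tag{14}$$

Choose a subsequence along which $v$ converges and $\pi$ converges weakly. The left side of (13) has slope in $[\varepsilon,1]$ as a function of $\zeta$. Its limit has the same property and is real analytic on $(0,\infty)$. Hence $\zeta(x)$ converges to a positive real analytic function bounded by $x/\varepsilon$.

The bound on the means makes the logarithms in (14) uniformly integrable. So $h$ converges to the expression (14) evaluated at the limits, with the last term read as zero if $v\to0$. This function is real analytic on $(0,\infty)$, and it tends to zero as $x\to0$ because $\zeta(x)\to0$. ∎
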